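\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\T{\mathrm{\scriptscriptstyle T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE A Short Proof of the Error Bounds for Adaptive Huber Regression under Markov Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional time series often combine heavy tails with serial dependence. Fan, Guo and Jiang (2019) showed that Adaptive Huber Regression (AHR) retains its error rates on Markov-dependent data, once the sample size is discounted according to the spectral gap of the chain. Their proof combines a Bernstein inequality for Markov chains with three truncation arguments and the ergodic theorem. We give a short, self-contained proof of the same theorem that needs none of these. Adding an envelope to the summands makes them nonnegative, and the lower tail of a nonnegative sum along the chain is controlled by a one-step estimate for a mean and a standard deviation. The envelope is then removed by Chebyshev's inequality. The resulting maximal inequality bounds both the gradient and the curvature of the Huber loss.
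\end{abstract}

\section{Introduction}

Regression problems in economics, finance and neuroimaging frequently have far more covariates than observations. Under sparsity, $\ell_1$-regularized least squares estimates the coefficients accurately \citep{tibshirani1996,bickel2009}. Its classical theory asks for light-tailed errors and independent observations, and data recorded over time may have neither.

For heavy-tailed errors, \citet*{sun2020} proposed \textit{Adaptive Huber Regression} (AHR), in which the threshold of the loss of \citet{huber1964} grows with the sample size. They obtained optimal rates when the errors have only $1+\delta$ moments. \citet*{fan2019} carried these rates over to data driven by a Markov chain with spectral gap $1-\gamma$, with $n$ replaced by $n(1-\gamma)/(1+\gamma)$. Their theorem allows a non-reversible chain on a general state space, and unbounded, time-varying covariates whose envelope has just four moments.

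The difficulty in that theorem is to control about $d^2$ averages of unbounded functions of the chain at once, where $d$ is the number of covariates. \citet{fan2019} treat three kinds of averages. They truncate each kind and split its deviation into three terms, which they bound by a moment calculation, by the ergodic theorem, and by the Bernstein inequality of \citet*{jiang2018}. That inequality was in turn obtained through an operator comparison, a discretization and Kato's perturbation series.

We know of no other proof of the theorem, although concentration for Markov chains has since become more accessible. \citet{huang2024} and \citet{zhu2026} gave new proofs of Bernstein-type inequalities for a time-independent function, and \citet{kachaiev2026} gave a short proof of the sharp Hoeffding inequality for time-dependent functions. For chains with a spectral gap, these results concern bounded functions, so they do not remove the truncations. The moment inequalities of \citet*{naor2019} allow unbounded functions, but the polynomial tails they give are too weak for a union bound over $d^2$ averages.

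This paper proves the full theorem from first principles. The main observation is that no two-sided exponential inequality is needed. If $|\phi|\le F$, then
$$\pm\phi = F-(F\mp\phi),\qquad F\mp\phi\ge 0.$$
An average of $\phi$ can therefore deviate, in either direction, only if an average of nonnegative terms is too small or the average of $F$ is too large. The first event is exponentially unlikely under a second moment alone. The second event is the same for all functions with envelope $F$, so it needs no union bound, and Chebyshev's inequality suffices. Nonnegativity also makes the dependence easy to handle, because multiplication by $e^{-q}$ is a contraction on $L_2$ for every $q\ge0$, however heavy its tail.

Several ingredients are borrowed. The lower tail bound for independent nonnegative variables is classical \citep{maurer2003}, and \citet{oliveira2016} used lower tails to establish restricted eigenvalues for heavy-tailed designs. Following the constant and mean-zero parts of a function along the chain is the method of \citet{healy2008} for the expander Chernoff bound. Our deterministic step joins the cone argument of \citet{bickel2009} to the usual localization by convexity \citep{buhlmann2011,fan2018}. The bias calculations, and the use of observations in the quadratic zone of the loss, follow \citet{sun2020} and \citet{fan2019}. What we add is the reduction to lower tails through the envelope, and a short proof of the lower tail bound for unbounded, time-dependent functions of a chain.

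Section \ref{sec2} recalls the model and the estimator, and Section \ref{sec3} states the theorem. Section \ref{sec4} derives it from two propositions, which are proved in Section \ref{sec5}. Section \ref{sec6} contains closing remarks.

\section{Model and Methodology}\label{sec2}

The setting is that of \citet{fan2019}. Let $\{Z_i\}_{i=1}^n$ be a Markov chain on a general state space, with transition operator $P$. We observe
$$y_i=\bm{x}_i^\T\bm{\beta}^\star+\varepsilon_i,\qquad \bm{x}_i=(f_{i1}(Z_i),\dots,f_{id}(Z_i))^\T,\qquad i=1,\dots,n.$$
Given the whole chain, the errors are independent and $\varepsilon_i$ has law $g(\cdot|Z_i)$. The support $S$ of $\bm{\beta}^\star$ has at most $s$ elements, where $s\ge1$. The regime is high-dimensional, so $d\to\infty$ as $n\to\infty$.

For $\tau>0$, the Huber loss $h_\tau(w)$ equals $w^2/2$ when $|w|\le\tau$ and $\tau|w|-\tau^2/2$ otherwise. It is convex, with derivative $\psi_\tau(w)=\operatorname{sign}(w)\min\{|w|,\tau\}$. An AHR estimator is any
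\begin{equation}\label{ahr}
\widehat{\bm{\beta}}\in\arg\min_{\bm{\beta}}\ H_\tau(\bm{\beta})+\lambda\Vert\bm{\beta}\Vert_1,\qquad H_\tau(\bm{\beta})=\frac1n\sum_{i=1}^n h_\tau(y_i-\bm{x}_i^\T\bm{\beta}).
\end{equation}

\section{Assumptions and Theorems}\label{sec3}

We use the four assumptions of \citet{fan2019}. The positive constants $\sigma,\delta,v_\delta,\kappa$ are fixed. Everything else, including the chain and $\gamma$, may change with $n$.

\begin{assumption}[Spectral gap]\label{asm1}
The chain is stationary with law $\pi$. For some $\gamma\in[0,1)$, every $f\in L_2(\pi)$ of mean zero satisfies $\Vert Pf\Vert_{L_2(\pi)}\le\gamma\Vert f\Vert_{L_2(\pi)}$.
\end{assumption}

Thus $\gamma$ may be the norm of $P$ on mean-zero functions or any overestimate of it below one.

\begin{assumption}[Envelope of the covariates]\label{asm2}
Some function $M$ satisfies $\max_{i,j}|f_{ij}|\le M$ $\pi$-almost everywhere and $\int M^4\,d\pi\le\sigma^4$.
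\end{assumption}

\begin{assumption}[Moments of the errors]\label{asm3}
Almost surely, $\E[\varepsilon_i|Z_i]=0$ and $\E[|\varepsilon_i|^{1+\delta}|Z_i]\le v_\delta$.
\end{assumption}

\begin{assumption}[Restricted eigenvalue]\label{asm4}
Let $\bm{\Sigma}_n=n^{-1}\sum_{i=1}^n\E[\bm{x}_i\bm{x}_i^\T]$. For all large $n$, we have $\bm{u}^\T\bm{\Sigma}_n\bm{u}\ge2\kappa\Vert\bm{u}\Vert_2^2$ on the cone $\mathcal{C}=\{\bm{u}:\Vert\bm{u}_{S^c}\Vert_1\le3\Vert\bm{u}_S\Vert_1\}$.
\end{assumption}

Every $\bm{u}\in\mathcal{C}$ satisfies $\Vert\bm{u}\Vert_1\le4\Vert\bm{u}_S\Vert_1\le4\sqrt{s}\Vert\bm{u}\Vert_2$. Throughout, write
$$\alpha=\min\{\delta,1\},\qquad K=\frac{1+\gamma}{1-\gamma},\qquad \rho=\sqrt{\frac{K\log d}{n}}.$$

\begin{theorem}[\citealp{fan2019}]\label{thm}
Let Assumptions \ref{asm1}--\ref{asm4} hold and let $s\rho=o(1)$. Take
$$\tau\asymp\rho^{-2/(1+\alpha)},\qquad \lambda\asymp\rho^{2\alpha/(1+\alpha)},$$
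with a sufficiently large constant in $\lambda$. Then for all large $n$, with probability at least $1-4/\log d$, every minimizer in \eqref{ahr} satisfies
\begin{equation}\label{bounds}
\Vert\widehat{\bm{\beta}}-\bm{\beta}^\star\Vert_1\le 12s\lambda/\kappa,\qquad \Vert\widehat{\bm{\beta}}-\bm{\beta}^\star\Vert_2\le 3\sqrt{s}\lambda/\kappa.
\end{equation}
\end{theorem}

This is Theorem 1 of \citet{fan2019}, with the constants in the error bounds and the probability $1-o(1)$ made explicit. Their proof likewise takes a large constant in $\lambda$. Ours is specified after \eqref{grad}, and depends only on $\sigma,\delta,v_\delta$ and the constants in $\tau$. The case $\gamma\to1$ is covered whenever $s\rho\to0$.

\section{Proof of Theorem \ref{thm}}\label{sec4}

The proof rests on two propositions. The first is deterministic. It uses the observations on which the loss is exactly quadratic near $\bm{\beta}^\star$.

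\begin{proposition}\label{prop1}
Let $r>0$, let $I$ be a set of indices with $|\varepsilon_i|+r\Vert\bm{x}_i\Vert_\infty\le\tau$ for all $i\in I$, and put $\widehat{\bm{\Sigma}}=n^{-1}\sum_{i\in I}\bm{x}_i\bm{x}_i^\T$. Every minimizer in \eqref{ahr} satisfies \eqref{bounds}, provided that
\begin{enumerate}[label=(\roman*)]
\item $\Vert\nabla H_\tau(\bm{\beta}^\star)\Vert_\infty\le\lambda/2$;
\item $\bm{u}^\T\widehat{\bm{\Sigma}}\bm{u}\ge\kappa\Vert\bm{u}\Vert_2^2$ for all $\bm{u}\in\mathcal{C}$;
\item $12s\lambda/\kappa<r$.
\end{enumerate}
\end{proposition}

The second is a maximal inequality for functions of $W_i=(Z_i,\varepsilon_i)$. It is the only place where the dependence enters.

\begin{proposition}\label{prop2}
Let Assumption \ref{asm1} hold, with $d\ge2$ and $\rho\le1$. Let $\phi_{ij}$ be measurable functions, where $1\le i\le n$ and $j$ takes at most $d^2$ values. Suppose that $|\phi_{ij}(W_i)|\le F(W_i)$ almost surely and $\E[F^2(W_1)]\le b^2$, with $b>0$. Then, with probability at least $1-2/\log d$,
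$$\max_j\left|\frac1n\sum_{i=1}^n\{\phi_{ij}(W_i)-\E\phi_{ij}(W_i)\}\right|\le 11b\rho.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm}]
Take $n$ large enough that $\rho\le1$. Since $\tau^{-(1+\alpha)}\asymp\rho^2$, Assumption \ref{asm3} and Jensen's inequality give a constant $A>0$ with $\E[|\varepsilon_i/\tau|^{1+\alpha}|Z_i]\le A^2\rho^2$. For $t\ge0$, each of $\min\{t^2,1\}$, $(t-1)_+$ and $\frac14 1\{t>1/2\}$ is at most $t^{1+\alpha}$. Taking $t=|\varepsilon_i|/\tau$, and using $\E[\varepsilon_i|Z_i]=0$ for the second bound, we get
\begin{equation}\label{moments}
\E[\psi_\tau^2(\varepsilon_i)|Z_i]\le A^2\tau^2\rho^2,\quad
\big|\E[\psi_\tau(\varepsilon_i)|Z_i]\big|\le A^2\tau\rho^2,\quad
\P(|\varepsilon_i|>\tau/2\,|Z_i)\le4A^2\rho^2.
\end{equation}
We check the three conditions of Proposition \ref{prop1} for
$$r=\tau\rho/2,\qquad I=\{i:\ |\varepsilon_i|\le\tau/2,\ M(Z_i)\le1/\rho\},$$
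which is an admissible choice because $\Vert\bm{x}_i\Vert_\infty\le M(Z_i)$ almost surely.

(i) The $j$th coordinate of $-\nabla H_\tau(\bm{\beta}^\star)$ is the average of $\psi_\tau(\varepsilon_i)x_{ij}$. By \eqref{moments}, its mean is at most $A^2\sigma\tau\rho^2$ in absolute value, and Proposition \ref{prop2} applies with envelope $|\psi_\tau(\varepsilon_i)|M(Z_i)$ and $b=A\sigma\tau\rho$. With probability at least $1-2/\log d$, therefore,
\begin{equation}\label{grad}
\Vert\nabla H_\tau(\bm{\beta}^\star)\Vert_\infty\le(A^2+11A)\sigma\tau\rho^2.
\end{equation}
So (i) holds if $\lambda\ge2(A^2+11A)\sigma\tau\rho^2$. As $\tau\rho^2\asymp\rho^{2\alpha/(1+\alpha)}$, this only asks that the constant in $\lambda$ be large.

(ii) The $(j,k)$ entry of $\widehat{\bm{\Sigma}}$ is the average of $x_{ij}x_{ik}1\{i\in I\}$, a function of $W_i$. By \eqref{moments}, its mean differs from the $(j,k)$ entry of $\bm{\Sigma}_n$ by at most
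$$\E[M^2(Z_1)1\{|\varepsilon_1|>\tau/2\}]+\E[M^2(Z_1)1\{M(Z_1)>1/\rho\}]\le(4A^2\sigma^2+\sigma^4)\rho^2.$$
Apply Proposition \ref{prop2} with envelope $M^2(Z_i)$ and $b=\sigma^2$. With probability at least $1-2/\log d$, all entries of $\widehat{\bm{\Sigma}}-\bm{\Sigma}_n$ are at most $B\rho$ in absolute value, where $B=(11+4A^2)\sigma^2+\sigma^4$. In that event, every $\bm{u}\in\mathcal{C}$ satisfies
$$\bm{u}^\T\widehat{\bm{\Sigma}}\bm{u}\ge2\kappa\Vert\bm{u}\Vert_2^2-B\rho\Vert\bm{u}\Vert_1^2\ge(2\kappa-16Bs\rho)\Vert\bm{u}\Vert_2^2,$$
which gives (ii) for large $n$.

(iii) Since $\lambda\asymp\tau\rho^2$, we have $s\lambda/r\asymp s\rho\to0$.

For large $n$, all three conditions thus hold with probability at least $1-4/\log d$.
\end{proof}

\section{Other Technical Proofs}\label{sec5}

\subsection{Proof of Proposition \ref{prop1}}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $\bm{u}=t(\widehat{\bm{\beta}}-\bm{\beta}^\star)$, where $t$ is the largest number in $(0,1]$ for which $\Vert\bm{u}\Vert_1\le r$. For every $i$,
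$$h_\tau(\varepsilon_i-\bm{x}_i^\T\bm{u})-h_\tau(\varepsilon_i)\ge-\psi_\tau(\varepsilon_i)\bm{x}_i^\T\bm{u}+\tfrac12(\bm{x}_i^\T\bm{u})^2\,1\{i\in I\}.$$
For $i\in I$ this is an equality, since both arguments of $h_\tau$ lie in $[-\tau,\tau]$. For $i\notin I$ it follows from convexity. Also by convexity, the objective in \eqref{ahr} is no larger at $\bm{\beta}^\star+\bm{u}$ than at $\bm{\beta}^\star$. Averaging over $i$ and using (i), we obtain
\begin{align*}
\tfrac12\bm{u}^\T\widehat{\bm{\Sigma}}\bm{u}-\tfrac{\lambda}{2}\Vert\bm{u}\Vert_1
&\le H_\tau(\bm{\beta}^\star+\bm{u})-H_\tau(\bm{\beta}^\star)\\
&\le\lambda(\Vert\bm{\beta}^\star\Vert_1-\Vert\bm{\beta}^\star+\bm{u}\Vert_1)\le\lambda(\Vert\bm{u}_S\Vert_1-\Vert\bm{u}_{S^c}\Vert_1).
\end{align*}
Hence $0\le\bm{u}^\T\widehat{\bm{\Sigma}}\bm{u}\le\lambda(3\Vert\bm{u}_S\Vert_1-\Vert\bm{u}_{S^c}\Vert_1)$, so $\bm{u}\in\mathcal{C}$. Now (ii) gives $\kappa\Vert\bm{u}\Vert_2^2\le3\lambda\sqrt{s}\Vert\bm{u}\Vert_2$, and with (iii),
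$$\Vert\bm{u}\Vert_2\le3\sqrt{s}\lambda/\kappa,\qquad \Vert\bm{u}\Vert_1\le12s\lambda/\kappa<r.$$
The strict inequality forces $t=1$, so $\bm{u}=\widehat{\bm{\beta}}-\bm{\beta}^\star$.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}

The pairs $W_i=(Z_i,\varepsilon_i)$ form a stationary Markov chain. Let $\mu$ be the law of $W_1$, and write $\mu(f)$, $\sd(f)$ and $\Vert f\Vert$ for the mean, standard deviation and $L_2$-norm of $f$ under $\mu$. The transition operator of this chain is $Qf(z,\varepsilon)=P\bar f(z)$, where $\bar f(z)=\int f(z,\varepsilon)g(d\varepsilon|z)$. Passing from $f$ to $\bar f$ preserves the mean and does not increase the $L_2$-norm. Assumption \ref{asm1} therefore gives
\begin{equation}\label{gap}
\mu(Qf)=\mu(f),\qquad \sd(Qf)\le\gamma\sd(f),\qquad f\in L_2(\mu).
\end{equation}
We need one lemma on lower tails, whose proof closes the subsection.

\begin{lemma}\label{lem}
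If $q_1,\dots,q_n$ are nonnegative functions with $\Vert q_i\Vert\le\eta\le1/K$, then
$$\E\exp\left(\sum_{i=1}^n\{\mu(q_i)-q_i(W_i)\}\right)\le\exp(2nK\eta^2).$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop2}]
Put
$$D_j=\frac1n\sum_{i=1}^n\{\phi_{ij}(W_i)-\mu(\phi_{ij})\},\qquad D=\frac1n\sum_{i=1}^n\{F(W_i)-\mu(F)\}.$$
Let $\eta=\rho/K$, so that $nK\eta^2=n\eta\rho=\log d$. For each $j$ and each sign, Lemma \ref{lem} applies to $q_i=\eta(F\mp\phi_{ij})/(2b)$ and gives
$$\E\exp\left(\frac{\log d}{2b\rho}\,(\pm D_j-D)\right)\le d^2.$$
By Markov's inequality, $\P(\pm D_j-D>10b\rho)\le d^{-3}$. Summing over at most $2d^2$ choices shows that $\max_j|D_j|\le D+10b\rho$, except with probability at most $2/d\le1/\log d$.

By \eqref{gap}, the covariance of $F(W_i)$ and $F(W_{i+k})$ is at most $\sd(F)\sd(Q^kF)\le\gamma^kb^2$. Hence
$$\operatorname{Var}(D)\le\frac{b^2}{n}\Big(1+2\sum_{k\ge1}\gamma^k\Big)=\frac{Kb^2}{n},$$
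and Chebyshev's inequality gives $\P(D>b\rho)\le1/\log d$. The two estimates prove the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem}]
Measure the size of $f\in L_2(\mu)$ by
$$N(f)=|\mu(f)|+K\eta\sd(f).$$
Let $m_i=e^{-q_i}$. Since $0\le m_i\le1$ and $1-m_i\le q_i$, we have $\sd(m_i)\le\Vert1-m_i\Vert\le\eta$ and $\mu(m_i)\ge1-\eta$. By \eqref{gap}, $Qf=a+w$, where $a=\mu(f)$, $\mu(w)=0$ and $\Vert w\Vert\le\gamma\sd(f)$. The Cauchy--Schwarz and triangle inequalities give
\begin{align*}
|\mu(m_iQf)|&=|a\mu(m_i)+\mu((m_i-1)w)|\le\mu(m_i)|a|+\eta\gamma\sd(f),\\
\sd(m_iQf)&\le|a|\sd(m_i)+\Vert m_iw\Vert\le\eta|a|+\gamma\sd(f).
\end{align*}
Add $K\eta$ times the second line to the first. Because $\gamma(1+K)=K-1\le K(1-\eta)\le K\mu(m_i)$,
\begin{equation}\label{step}
N(m_iQf)\le\{\mu(m_i)+K\eta^2\}|a|+\gamma(1+K)\eta\sd(f)\le\{\mu(m_i)+K\eta^2\}N(f).
\end{equation}
The Markov property and $n$ applications of \eqref{step}, starting from $N(1)=1$, yield
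$$\E\prod_{i=1}^n m_i(W_i)=\mu\big(m_1Q(m_2Q(\cdots m_nQ1))\big)\le\prod_{i=1}^n\{\mu(m_i)+K\eta^2\}.$$
Finally, $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $K\ge1$. The $i$th factor is thus at most
\[
1-\mu(q_i)+2K\eta^2\le\exp\{-\mu(q_i)+2K\eta^2\}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec6}

The tuning of AHR is usually explained by balancing the sub-Gaussian and sub-exponential terms of Bernstein's inequality against the bias. Under the envelope assumption, the proof above needs only the first two moments of the Huber score. Its bias is $O(\tau^{-\alpha})$, and its $L_2$-norm is $O(\tau^{(1-\alpha)/2})$, which Proposition \ref{prop2} converts into a fluctuation of order $\rho\,\tau^{(1-\alpha)/2}$. The two bounds match at $\tau\asymp\rho^{-2/(1+\alpha)}$.

Apart from stationarity and the Markov property, the chain is used only through \eqref{gap}. Every probability estimate holds at a fixed $n$, so chains that vary with $n$ and have a vanishing spectral gap require no separate argument.

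Proposition \ref{prop2} is a Markov chain analogue, in probability, of Nemirovski's inequality for the maximum norm \citep{dumbgen2010}. Its logarithmic failure probability comes entirely from the average of the envelope. Whenever a sharper tail bound is available for that single average, it can replace Chebyshev's inequality with no other change to the proof.

\end{document}
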